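\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{`Almost Sure' Chaos in Learning Ends at $n\log\log n$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mondal and Ghosh proposed that every learning method is `almost surely' chaotic. We determine how far this is true for methods that fit a growing training set. If the model fitted to $n$ examples takes $o(n\log\log n)$ bits, then almost surely its predictions on any number of random test points run through every pattern infinitely often. This holds whenever all labels are noisy and, for any prescribed rate in the $o(\cdot)$, for a generic noise-free target. The threshold is sharp. For a bounded input density and a unique Bayes classifier, convergence costs exactly $R^*n\log\log n$ bits to first order, where $R^*$ is the Bayes error. We also find the exact trade-off between program length and the growth exponent of the number of prediction changes.
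\end{abstract}

\maketitle

\section{Motivation}\label{intro}

Two observations lie behind the paper of Mondal and Ghosh \cite{mg}. The first is that the accept sets $S_n$ of an iteratively trained classifier may never settle. The second is the existence of adversarial examples \cite{sz}. They view learning as an iteration on the codes $c_n$ of programs, and argue that both observations come from a chaos shared by all learning methods.

In that argument every non-repeating sequence of rationals counts as chaotic, and `almost surely' refers to a typical sequence rather than to the orbit of a given method. As a statement about predictions, the claim needs a hypothesis. On a fixed training set an iteration may simply stop. On a growing training set a histogram rule converges (lemma \ref{hist}). A histogram, however, need not fit its data.

We show that for methods that do fit their data the claim is true, in a strong form, up to a sharp threshold in the length $|c_n|$ of the code:
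$$
\lambda(n)=n\log\log n .
$$
Logarithms are to base 2. Below this threshold the orbit of predictions is almost surely dense, both with label noise (theorem \ref{noisy}) and without it (theorem \ref{clean}). If the prediction at almost every point changes only $O((\log n)^{\kappa_0})$ times up to time $n$, then
$$
\limsup_{n\to\infty}\frac{|c_n|}{\lambda(n)}\ \ge\ (1-\kappa_0)R^*
$$
(theorem \ref{price}). A decision tree learner attains equality for each $\kappa_0\in[0,1]$ (theorem \ref{upper}). The two observations are also connected: a method that fits its data robustly is chaotic, however large its models are (theorem \ref{robust}).

Failure of almost sure pointwise convergence is known for particular rules, such as nearest neighbour estimates with too few neighbours \cite{dev} and the Hilbert kernel estimate \cite{dgk}. For general interpolating rules, earlier results concern one sample size at a time. Noisy labels force adversarial examples \cite{bhm,ps}, and the number of bits needed to fit them is linear in $n$ \cite{ms,nik}. Our lower bounds hold for all rules, and show that fitting noisy labels \emph{and} converging takes a superlinear number of bits.

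The closest argument comes from data structures. Pagh, Segev and Wieder \cite{psw} proved that an online approximate membership filter for a set of unknown size needs $\Omega(n\log\log n)$ bits; see also \cite{lyy}. They cut time into geometric epochs, find one in which the accepted set grows little, and compress its data. Theorem \ref{price} adapts this idea, and theorem \ref{upper} uses summable false positive rates as they do. Their accepted sets are increasing, because a filter has forgotten its input. Our learners may reread all their data and change any prediction at any time. To our knowledge the dense orbits, the noise-free result and the exact trade-off are new.

\section{The Nature of a Learning Iteration}\label{nature}

Let $\X$ be a standard Borel space. The examples $(X_1,Y_1),(X_2,Y_2),\dots$ are independent, with law $P$ on $\X\times\{0,1\}$. Write $\mu$ for the law of $X_1$, and put
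$$
\eta(x)=\Pr(Y_1=1\mid X_1=x),\qquad r=\min(\eta,1-\eta),\qquad R^*=\int r\,d\mu .
$$
The noise-free setting of \cite{mg} is $\eta=1_A$, where $A$ is the \emph{target}.

\subsection{Learned Functions and their Codes}

\begin{definition}\label{learner}
\textbf{Learner.}

A language assigns to each finite binary string $c$ a Borel function $h_c:\X\to\{0,1,\bot\}$. A learner has a fixed language. From the first $n$ examples and an independent random seed, it produces a classifier $C_n:\X\to\{0,1\}$ and a code $c_n$ such that
$$
h_{c_n}(x)\in\{C_n(x),\bot\}\quad\text{for all }x .
$$
The value $C_n(x)$ is jointly Borel in $x$, the examples and the seed, and $c_n$ is universally measurable. The training error is
$$
e_n=\frac1n\,\#\{i\le n: h_{c_n}(X_i)\neq Y_i\}.
$$
\end{definition}

In the main case $c_n$ is a program for $C_n$, so that $h_{c_n}=C_n$. The symbol $\bot$ allows a code to describe only part of the classifier, which we use in theorem \ref{robust}. We place no limit on the time or working memory of the learner.

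\begin{definition}\label{lean}
\textbf{Lean Run.}

A run of a learner is lean if $e_n\to0$ and $|c_n|/\lambda(n)\to0$. Given a positive sequence $\varepsilon=(\varepsilon_n)$ tending to $0$, the run is $\varepsilon$-lean if, for all large $n$,
\begin{equation}\label{budget}
e_n\le\varepsilon_n\quad\text{and}\quad |c_n|\le\varepsilon_n\lambda(n).
\end{equation}
\end{definition}

For example, take networks of prescribed architecture with $O(n)$ weights of bounded bit width. Any run that trains them to vanishing training error is lean.

\subsection{Chaos as a Property of Predictions}

Independent runs of a learner use independent examples and seeds.

\begin{definition}\label{chaos}
\textbf{Chaotic Runs.}

Runs $(C^1_n),\dots,(C^k_n)$ are chaotic if, for every $m$ and $\mu^m$-almost every $(x_1,\dots,x_m)$, the table
$$
\big(C_n^a(x_i)\big)_{a\le k,\ i\le m}
$$
takes each value in $\{0,1\}^{k\times m}$ for infinitely many $n$.
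\end{definition}

For $k=1$ this says that the predictions on almost every infinite test sequence form a dense orbit in $\{0,1\}^{\mathbb N}$. In particular the accept sets $S_n=\{C_n=1\}$ satisfy
$$
\mu(\liminf S_n)=0,\qquad \mu(\limsup S_n)=1 .
$$
For $k=2$ it also gives sensitive dependence on the data: the two orbits come arbitrarily close, and separate again, infinitely often.

\section{Probability, Chaos and Short Programs}\label{lower}

The results of this section follow from one estimate, which is uniform over all learners and all distributions.

\subsection{The Window from $n$ to $n^2$}

\begin{lemma}\label{window}
\textbf{Every Table Appears.}

Let $k,m\ge1$, $0<\delta\le1/2$ and $0<\gamma<1$. There are $\beta>0$ and $J_0$, depending only on these numbers, with the following property. Take any learner, any $P$, any $\sigma\in\{0,1\}^{k\times m}$ and any integer $J\ge J_0$. Take $k$ independent runs and independent test points $\bxi=(\xi_1,\dots,\xi_m)\sim\mu^m$. The probability that the following all hold is at most $\gamma$:
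\begin{enumerate}[(i)]
\item $r(\xi_i)\ge\delta$ for every $i$;
\item every run has $e_n\le\beta$ and $|c_n|\le\beta\lambda(n)$ for all $n\in[2^J,4^J]$;
\item $(C^a_n(\xi_i))_{a,i}\ne\sigma$ for all $n\in[2^J,4^J]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the seeds throughout, and put
$$
\tau=\frac{\gamma\delta^m}{8k},\qquad \beta=\frac{\tau}{256km},\qquad \theta=J^{-1/(2k)} .
$$
Let $\mathcal E$ be the event (ii), and let $\sigma^a$ be row $a$ of $\sigma$. Functions act on tuples coordinatewise. Let $\mathcal F_j$ be generated by the first $2^j$ examples of all the runs. For $J\le j<2J$ and $\bx\in\X^m$ define
$$
p^a_j(\bx)=\Pr\big(C^a_{2^{j+1}}(\bx)=\sigma^a\mid\mathcal F_j\big),\qquad
G^a_j=\{\bx: p^a_j(\bx)<\theta\},
$$
where the conditional probability is obtained by integrating out the new examples. For $V\subseteq\X^m$, let $\nu^a(V)$ be the probability that $m$ fresh examples have inputs in $V$ and labels $\sigma^a$.

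\emph{Step 1: a short code cannot keep $\sigma^a$ unlikely on a large set.} We claim that, for $J$ large in terms of $k,m,\tau$,
\begin{equation}\label{claim}
\Pr\big(\mathcal E,\ \nu^a(G^a_j)>\tau\big)\le\tau .
\end{equation}
Condition on $\mathcal F_j$ and suppose that $\nu^a(G^a_j)>\tau$. Put $n=2^{j+1}$. From the examples $2^j<i\le n$ of run $a$, form $N=\lfloor2^j/m\rfloor$ disjoint blocks of size $m$. For large $J$ we have $n\le4mN$. Let $c^*$ be the code of run $a$ at time $n$. For each string $c$ put
$$
V_c=\{\bx\in G^a_j: h_c(\bx)=\sigma^a\},\qquad
\psi_c=1+\theta^{-1/2}\,\one_{V_c\times\{\sigma^a\}} .
$$
The functions $\psi_c$ are fixed by the conditioning. We use three facts.
\begin{enumerate}[(a)]
\item The conditional mean of $\nu^a(V_{c^*})$ is at most $\int_{G^a_j}p^a_j\,d\nu^a\le\theta$. So $\nu^a(V_{c^*})\le\sqrt\theta$, and hence $\int\psi_{c^*}\,dP^m\le2$, except with probability $\sqrt\theta$.
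\item By Hoeffding's inequality, at least $\tau N/2$ blocks lie in $G^a_j\times\{\sigma^a\}$, except with probability $e^{-\tau^2N/2}$.
\item The inequality of lemma \ref{occam}, for the blocks and with $t=N$, holds for all $c$, except with probability $2^{-N}$.
\end{enumerate}
Suppose that $\mathcal E$ and these three conclusions hold. At most $\beta n\le\tau N/4$ blocks contain an example that $h_{c^*}$ does not fit. So at least $\tau N/4$ blocks lie in $V_{c^*}\times\{\sigma^a\}$, and on each of them $\log\psi_{c^*}\ge(\log J)/(4k)$. Also $|c^*|\le4m\beta N\log(2J)$. Since $2\log(l+2)\le l+3$ for integers $l\ge0$, fact (c) gives
$$
\frac{\tau N}{16k}\log J\ \le\ 2N+2|c^*|+3\ \le\ 5N+\frac{\tau N}{32k}\log(2J).
$$
This is false for large $J$. The conditional probability of $\mathcal E$ is therefore at most $\sqrt\theta+e^{-\tau^2N/2}+2^{-N}$, which proves \eqref{claim}.

\emph{Step 2: there are many chances to see $\sigma$.} On $\{r\ge\delta\}^m$ we have $\nu^a\ge\delta^m\mu^m$. The test points are independent of the runs, so \eqref{claim} gives
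$$
\Pr\big(\text{(i)},\ \mathcal E,\ \bxi\in G^a_j\big)\le\delta^{-m}\,\E\big[\one_{\mathcal E}\,\nu^a(G^a_j)\big]\le2\tau\delta^{-m}.
$$
Call $j\in[J,2J)$ \emph{favourable} if $\bxi\notin G^a_j$ for every $a$. By Markov's inequality, the probability that (i) and (ii) hold and fewer than $J/2$ indices are favourable is at most $4k\tau\delta^{-m}=\gamma/2$.

\emph{Step 3: one chance succeeds.} Say that $j$ \emph{succeeds} if the table equals $\sigma$ at time $2^{j+1}$. Whether $j$ is favourable is determined by $\mathcal F_j$ and $\bxi$. Given these, the runs are independent, so a favourable $j$ succeeds with probability
$$
\prod_{a\le k} p^a_j(\bxi)\ge\theta^k=J^{-1/2}.
$$
Let $K_j$ count the favourable indices in $[J,j)$. Then
$$
(1-J^{-1/2})^{-K_j}\,\one\{\text{no index in }[J,j)\text{ succeeds}\},\qquad J\le j\le 2J,
$$
is a supermartingale starting at $1$. The probability of at least $J/2$ favourable indices and no success is thus at most $e^{-\sqrt J/2}$. This is below $\gamma/2$ for large $J$.
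\end{proof}

\subsection{Properties of Lean Learning Iterations}

\begin{theorem}\label{noisy}
\textbf{Lean Learning of Noisy Labels is Almost Surely Chaotic.}

Suppose that $0<\eta<1$ holds $\mu$-almost everywhere. Take $k$ independent runs of any learner. Almost surely, if the runs are all lean, then they are chaotic.
\end{theorem}

\begin{proof}
Fix $m,\sigma,\delta$. Consider the event that the runs are lean, that $r(\xi_i)\ge\delta$ for all $i$, and that $\sigma$ appears only finitely often. For any $\gamma$, this event implies (i)--(iii) of lemma \ref{window} for all large $J$. By Fatou's lemma its probability is at most $\gamma$, and so it is zero. Take the union over $m$, $\sigma$ and $\delta=1/2,1/3,\dots$, and apply Fubini's theorem.
\end{proof}

We now remove the noise. Fix a non-atomic $\mu$ and a sequence $\varepsilon_n\to0$. Call a target $A$ \emph{hard} for a learner if, for every $k$, the following holds almost surely for $k$ independent runs with labels $Y_i=1_A(X_i)$: if the runs are all $\varepsilon$-lean, then they are chaotic.

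\begin{theorem}\label{clean}
\textbf{Chaos Without Noise.}

There is a random Borel set $A$, whose law depends only on $\mu$ and $\varepsilon$, such that for every learner $A$ is almost surely hard. Moreover, for every learner the hard targets form a dense $G_\delta$ subset of the space of targets (definition \ref{targets}).
\end{theorem}

\begin{proof}
We imitate noise by labelling small cells at random, as in the classical proofs of slow learning rates \cite[Chapter 7]{dgl}.

For $s\ge1$ choose $\beta_s>0$ and $J_s\ge s$ for which the conclusion of lemma \ref{window} holds with $\delta=\gamma=2^{-s}$, for all $k,m\le s$. Enlarge $J_s$ so that $\varepsilon_n\le\beta_s$ for $n\ge2^{J_s}$. Partition $\X$ into $2^ss^216^{J_s}$ cells of equal measure. Let $D_s$ contain each cell with probability $2^{-s}$, all choices being independent. Since $\E\sum_s\mu(D_s)=1$, almost surely almost every point lies in finitely many $D_s$. For a Borel set $A_0$ and $q\ge1$ define $A$ by
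$$
1_A=1_{A_0}+\sum_{s\ge q}1_{D_s}\pmod 2,
$$
with value $0$ where the sum is infinite.

Fix $k,m,\sigma$ and $s\ge\max(q,k,m)$. Condition on every $D_{s'}$ with $s'\ne s$. Up to a null set, $A=A'\triangle D_s$ for a fixed set $A'$. Up to time $4^{J_s}$ the runs see $k4^{J_s}$ inputs. These lie in distinct cells of the $s$-th partition, except with probability $2^{-s}$. Given inputs in distinct cells, the labels are those of $A'$, flipped independently with probability $2^{-s}$.

The joint law of these examples is therefore within total variation distance $2^{-s}$ of independent sampling from a distribution with marginal $\mu$ and $r\equiv2^{-s}$. By lemma \ref{window}, the probability that all runs satisfy \eqref{budget} throughout $[2^{J_s},4^{J_s}]$, while $\sigma$ does not appear there, is at most $2^{1-s}$. By Fatou's lemma, the probability that the runs are $\varepsilon$-lean and $\sigma$ appears finitely often is zero. By Fubini's theorem $A$ is almost surely hard. Taking $A_0=\varnothing$ and $q=1$ proves the first assertion.

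Since $A_0$ is arbitrary and $\E\,\mu(A\triangle A_0)\le2^{1-q}$, the hard targets are dense. For a fixed target $A$ and $4\le N\le M$, let $\Phi_{N,M}(A)$ be the probability that, for all $n\in[N,M]$, the $k$ runs satisfy \eqref{budget} and their table on $\bxi$ differs from $\sigma$. Using the same inputs and seeds for two targets shows that
$$
|\Phi_{N,M}(A)-\Phi_{N,M}(A')|\le kM\,\mu(A\triangle A').
$$
A target is hard exactly when $\inf_M\Phi_{N,M}(A)=0$ for all $k,m,\sigma,N$. This is a countable intersection of open conditions.
\end{proof}

In particular one target is hard for any countable family of learners, such as all computable learners over a given programming language.

\subsection{Robustness Forces Chaos}

Let $\X=[0,1)^d$ with the maximum norm. Call the example $(X_i,Y_i)$ \emph{$\rho$-safe} for $C_n$ if $C_n=Y_i$ at every point within distance $\rho$ of $X_i$. A correctly classified example that is not $\rho$-safe has an adversarial example within distance $\rho$.

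\begin{theorem}\label{robust}
\textbf{Chaos or Adversarial Examples.}

Let $\alpha_n\to0$ and $n\rho_n^d\ge(\log n)^{-o(1)}$. There is a sequence $\varepsilon_n\to0$, depending only on $(\alpha_n)$, $(\rho_n)$ and $d$, with the following property. Any rule producing classifiers $C_n$ can be given codes such that a run is $\varepsilon$-lean whenever, for all large $n$, all but $\alpha_nn$ of its first $n$ examples are $\rho_n$-safe for $C_n$. Theorems \ref{noisy} and \ref{clean} therefore apply to such runs.
\end{theorem}

\begin{proof}
Replace $\rho_n$ by $\min(\rho_n,n^{-1/d})$. Divide $\X$ into $M=\lceil1/\rho_n\rceil^d$ equal cubes, so that $n\le M\le n(\log n)^{o(1)}$. The classifier $C_n$ is constant on each cube that contains a safe example. Let $c_n$ record $n$, the set of these cubes, and their labels. Let $h_{c_n}$ be $\bot$ on all other cubes. Then $h_{c_n}$ fits every safe example. There are at most $(eM/n)^n$ sets of at most $n$ cubes, so
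$$
|c_n|\le n\log(eM/n)+n+O(\log n)=o(\lambda(n)).\qedhere
$$
\end{proof}

\section{The Price of Convergence}\label{exact}

We now measure how much order each additional bit can buy.

\subsection{A Lower Bound for Every Learner}

\begin{definition}\label{flips}
\textbf{Flip Exponent.}

For a run of a learner and $x\in\X$, put
$$
F_n(x)=\#\{i<n: C_{i+1}(x)\ne C_i(x)\},\qquad
\kappa(x)=\limsup_{n\to\infty}\frac{\log(1+F_n(x))}{\log\log n}.
$$
\end{definition}

If $C_n(x)$ converges, then $\kappa(x)=0$.

\begin{theorem}\label{price}
\textbf{Bits Against Flips.}

For every learner and every $P$, almost surely on the event $e_n\to0$,
$$
\limsup_{n\to\infty}\frac{|c_n|}{n\log\log n}\ \ge\ \int r(x)\,\big(1-\kappa(x)\big)_+\,d\mu(x).
$$
In particular the left side is at least $R^*$ if $C_n$ converges almost everywhere.
\end{theorem}

\begin{proof}
Condition on the seed. Let $L$ be the left side; only the case $L<\infty$ needs proof. Fix an integer $b\ge2$. For $j\ge1$ put $n_j=b^j$, $N_j=n_{j+1}-n_j$, and
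$$
u_j=\one\{C_{n_{j+1}}\ne C_{n_j}\},\qquad f_j=1+\sum_{1\le i<j}u_i,\qquad w_j=j/f_j .
$$
These are functions of $x$. We have $1\le w_j\le j$ and $f_j\le1+F_{n_j}$. The weight $w_j$ depends only on the first $n_j$ examples.

At each $x$, the successive nonzero terms of $\sum_j u_j/f_j$ are $1,\frac12,\frac13,\dots$. Hence $\sum_{j<2J}\int u_j/f_j\,d\mu\le1+\ln(2J)$. Every interval $[J,2J)$ therefore contains an index $j$ with
\begin{equation}\label{quiet}
\int w_ju_j\,d\mu\le2+2\ln(2j).
\end{equation}
Call such an index \emph{quiet}.

For a string $c$, let $\psi_{j,c}(x)=w_j(x)$ if $h_c(x)=1-C_{n_j}(x)$, and let $\psi_{j,c}(x)=1$ otherwise. Given the first $n_j$ examples, apply lemma \ref{occam} with $t=j$ to the next $N_j$ inputs. By the Borel--Cantelli lemma, almost surely its inequality holds for all large $j$ and all $c$. Take $c=c_{n_{j+1}}$. Then $\psi_{j,c}\le1+w_ju_j$, so for large quiet $j$, \eqref{quiet} gives
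\begin{equation}\label{above}
\sum_{n_j<i\le n_{j+1}}\log\psi_{j,c}(X_i)\le N_j\log\big(3+2\ln(2j)\big)+|c|+2\log(|c|+2)+j .
\end{equation}

We next bound this sum from below. Given the first $n_j$ examples, with $j\ge2$, the variables
$$
Z_i=\one\{Y_i\ne C_{n_j}(X_i)\}\,\frac{\log w_j(X_i)}{\log j},\qquad n_j<i\le n_{j+1},
$$
are independent and lie in $[0,1]$. Either prediction at $x$ is wrong with probability at least $r(x)$. So their common mean is at least
$$
I_j=\int r\,\frac{\log w_j}{\log j}\,d\mu .
$$
By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely their average is at least $I_j-1/j$ for all large $j$. If $h_c$ fits example $i$, then $\log\psi_{j,c}(X_i)\ge Z_i\log j$. On the event $e_n\to0$, it fits all but $o(N_j)$ of them. The left side of \eqref{above} is thus at least $(I_j-o(1))N_j\log j$.

Since $\lambda(n_{j+1})/(N_j\log j)\to b/(b-1)$, letting $j\to\infty$ through quiet indices gives
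$$
\liminf_j I_j\le\frac{b}{b-1}\,L .
$$
On the other hand $\log\log n_j\sim\log j$, and
$$
\frac{\log w_j}{\log j}\ge\Big(1-\frac{\log(1+F_{n_j})}{\log j}\Big)_+ .
$$
Fatou's lemma gives $\liminf_j I_j\ge\int r(1-\kappa)_+\,d\mu$. Now let $b\to\infty$.
\end{proof}

\subsection{Decision Trees that Attain the Bound}

In this subsection $\X=[0,1)^d$, the measure $\mu$ has a density $\varphi\le B$, and $\mu(\eta=1/2)=0$. Noise-free targets satisfy the last condition. The learner does not know $P$ or $B$. Write $g^*=\one\{\eta>1/2\}$.

Interleave the binary digits of the coordinates of each point. A \emph{cell of depth $q$} consists of the points with given first $q$ digits. Its volume is $2^{-q}$. Let $g_j$ be the majority vote of the first $2^j$ examples in each cell of depth $\lfloor j/4\rfloor$, with ties decided as $0$. \emph{Epoch $j$} consists of the times $2^j\le n<2^{j+1}$. At such a time, an example $i\le n$ is an \emph{exception} if $Y_i\ne g_j(X_i)$.

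The next lemma is standard; see \cite{ag} for general results on pointwise consistency.

\begin{lemma}\label{hist}
\textbf{The Histogram Converges.}

Almost surely, $g_j\to g^*$ at $\mu$-almost every point, and there are $(R^*+o(1))n$ exceptions at time $n$.
\end{lemma}

\begin{proof}
Let $q=\lfloor j/4\rfloor$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely for all large $j$ and all cells $Q$ of depth $q$,
$$
\Big|2^{-j}\sum_{i\le2^j}(2Y_i-1)1_Q(X_i)-\int_Q(2\eta-1)\,d\mu\Big|\le2^{-j/3}=o(2^{-q}).
$$
When $Q$ is the cell of $x$, the martingale convergence theorem gives $2^q\int_Q(2\eta-1)\,d\mu\to(2\eta(x)-1)\varphi(x)$ for almost every $x$. This limit is nonzero $\mu$-almost everywhere, which proves the first assertion.

The test error of $g_j$ then tends to $R^*$. At time $n$ there are at most $2^{n^{1/4}}$ possible histograms. By Hoeffding's inequality and the Borel--Cantelli lemma again, almost surely for large $n$ each of them has training error within $n^{-1/4}$ of its test error.
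\end{proof}

\begin{definition}\label{tree}
\textbf{The Patched Tree.}

Fix nonnegative integers $\ell_j=O(j+1)$. At a time $n$ in epoch $j$, start from the cells of depth $j$. Repeatedly halve every cell that contains at least two of $X_1,\dots,X_n$. The result is a finite forest, whose leaves contain at most one input each. If an exception $X_i$ lies in a leaf of depth $q_i$, its patch is the cell of depth $q_i+\ell_j$ containing it. Put $C_n=1-g_j$ on the patches and $C_n=g_j$ elsewhere.
\end{definition}

On the null event that two inputs coincide, let $C_n=0$. Otherwise $C_n$ is a finite binary decision tree on the digits of $x$. It fits all $n$ examples, since a patch contains no input other than its own exception.

\begin{lemma}\label{length}
\textbf{Length of the Patched Tree.}

There is a language in which $h_{c_n}=C_n$ and, almost surely,
$$
|c_n|\le(R^*+o(1))\,n\,\ell_j+O(n),\qquad j=\lfloor\log n\rfloor .
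$$
\end{lemma}

\begin{proof}
Write down $j$, $\ell_j$ and the table of $g_j$, using $o(n)$ bits. Then list the nodes of the forest in preorder. Two bits say whether a node is internal, a leaf with an exception, or another leaf. After a leaf with an exception, write the next $\ell_j$ digits of that input. This determines $C_n$. If there are $W$ internal nodes, there are $2^j+2W$ nodes in all. By lemma \ref{hist}, it remains to show that $W=O(n)$.

Let $v_j(x,x')$ be the number of depths $q\ge j$ at which $x$ and $x'$ share a cell. Throughout epoch $j$,
$$
W\le\sum_{i<i'\le2^{j+1}}v_j(X_i,X_{i'}).
$$
For integers $t\ge1$ we have $\Pr(v_j(x,X_1)\ge t)\le B2^{-j-t+1}$. Hence $\sup_x\E\,v_j(x,X_1)^2=O(2^{-j})$, and lemma \ref{pairs} applies.
\end{proof}

\begin{theorem}\label{upper}
\textbf{The Bounds are Attained.}

For each $\kappa_0\in[0,1]$ there is a decision tree learner, computable when $\kappa_0$ is rational, such that for every $P$ as above, almost surely:
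\begin{enumerate}[(i)]
\item $e_n=0$ for all $n$, and the test error tends to $R^*$;
\item $F_n(x)=O((\log n)^{\kappa_0})$ for $\mu$-almost every $x$, and if $\kappa_0=0$ then $C_n\to g^*$ at $\mu$-almost every point;
\item $\limsup_n|c_n|/\lambda(n)=(1-\kappa_0)R^*$;
\item if $\kappa_0<1$, the run is not chaotic.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the patched tree (definition \ref{tree}), with integers $\ell_j$ such that
$$
0\le\ell_j-(1-\kappa_0)\log(j+2)-2\log\log(j+2)\le2 .
$$
These can be chosen computably for rational $\kappa_0$. The patches have total measure at most $2B2^{-\ell_j}$, which tends to $0$. With lemma \ref{hist} this proves (i).

Let $H_j(x)$ count the inputs $X_i$, $i\le2^{j+1}$, in the cell of depth $j+\ell_j$ containing $x$. Only their patches can cover $x$ in epoch $j$. Within an epoch, a patch can only shrink once it has been created. So the times in epoch $j$ at which $C_n(x)\ne g_j(x)$ form a union of at most $H_j(x)$ intervals. Wherever $g_j(x)$ is eventually constant, it follows that
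$$
F_n(x)\le O(1)+2\sum_{j\le\log n}H_j(x).
$$
Now $\E H_j(x)\le2B2^{-\ell_j}$, and therefore
$$
\E\sum_j\frac{H_j(x)}{(j+2)^{\kappa_0}}\le\sum_j\frac{2B}{(j+2)\log^2(j+2)}<\infty .
$$
By Fubini's theorem, almost surely $\sum_{j\le J}H_j(x)=O(J^{\kappa_0})$ for almost every $x$. For $\kappa_0=0$ this means that $H_j(x)$ is eventually zero. This proves (ii).

In (iii), the upper bound is lemma \ref{length}. The lower bound follows from (i), (ii) and theorem \ref{price}.

For (iv), take $m\ge1/(1-\kappa_0)$ distinct points $x_1,\dots,x_m$. For large $j$ their cells of depth $j+\ell_j$ are disjoint, so
$$
\E\prod_{s\le m}H_j(x_s)\le(2B2^{-\ell_j})^m .
$$
This is summable in $j$. Almost surely, for almost every tuple, the pattern $(1-g^*(x_s))_{s\le m}$ therefore appears only finitely often.
\end{proof}

\begin{theorem}\label{radius}
\textbf{The Radius in Theorem \ref{robust} is Sharp.}

Let $\zeta>0$ and $n\rho_n^d=(\log n)^{-\zeta}$ for $n\ge2$. There is a rule such that for every $P$ as above, almost surely, all but $O(n(\log n)^{-\zeta})$ examples are $\rho_n$-safe and the run is not chaotic. If $\zeta>1$, it converges to $g^*$ almost everywhere.
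\end{theorem}

\begin{proof}
In epoch $j$, predict the label of the nearest input if it is within distance $\rho_n$, breaking ties by index. Otherwise predict $g_j$. An example is safe if no other input is within distance $2\rho_n$. Since $\rho_n\le\rho_{2^j}$, lemma \ref{pairs} with $v_j(x,x')=\one\{\|x-x'\|\le2\rho_{2^j}\}$ bounds the number of unsafe examples by $O(2^jj^{-\zeta})$.

Let $H_j(x)$ now count the inputs $X_i$, $i\le 2^{j+1}$, within distance $\rho_{2^j}$ of $x$. If $H_j(x)=0$, then $C_n(x)=g_j(x)$ throughout epoch $j$. For distinct points, $\E\prod_{s\le m}H_j(x_s)=O(j^{-m\zeta})$. Take $m>1/\zeta$ and conclude as in theorem \ref{upper}(iv). When $\zeta>1$ we may take $m=1$, which gives convergence.
\end{proof}

\section{Chaos And Program Length - A Summary}\label{summary}

We return to the two observations of section \ref{intro}, and to the claim that they are universal.
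\begin{enumerate}
\item Accept sets that never settle are unavoidable for short programs that fit their data. One example is the rule that returns the shortest total program fitting the sample, in a universal language. By lemma \ref{length} with $\ell_j=0$, it uses $O(n)$ bits on every noise-free target with uniform inputs. By theorem \ref{clean} with $\varepsilon_n=(\log\log n)^{-1/2}$, it is almost surely chaotic on a generic target. The same holds for the learner of theorem \ref{upper} with $\kappa_0=1$, although its test error tends to zero.

\item Adversarial examples are a cost of escaping chaos. Suppose that all labels are noisy, and that a run fits its data without being chaotic. Apply theorem \ref{robust} with $\rho_n=(n\log\log n)^{-1/d}$; its codes make the run lean whenever the fraction of unsafe examples tends to zero. So, almost surely, at infinitely many times a fraction of the training points bounded away from zero have adversarial examples within distance $\rho_n=o(n^{-1/d})$.

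\item The universality ends at $n\log\log n$ bits. In theorem \ref{noisy}, the bound $o(\lambda(n))$ cannot be relaxed to any positive multiple of $\lambda(n)$: take $\kappa_0$ close to $1$ in theorem \ref{upper}. In theorem \ref{clean}, even the prescribed rate $\varepsilon_n$ cannot be dropped. With $\kappa_0=0$, one computable learner fits every noise-free target, uses $o(\lambda(n))$ bits at a rate that depends on the target, and converges to that target almost everywhere.
\end{enumerate}

These statements are asymptotic, and they concern retraining on a growing sample. They make no claim about the dynamics of an optimiser on a fixed training set.

\appendix
\section{Definitions and Lemmas Used}\label{app}

\begin{definition}\label{targets}
\textbf{Space of Targets.}

This is the set of Borel subsets of $\X$, modulo $\mu$-null sets, with distance $\mu(A\triangle A')$. It is a complete metric space. A property is generic if it holds on a dense $G_\delta$ set, that is, on a countable intersection of dense open sets.
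\end{definition}

\begin{lemma}\label{hoeffding}
\textbf{Hoeffding's Inequality \cite{hoe}.}

The average of $N$ independent variables with values in $[0,1]$ exceeds its mean by $t>0$ or more with probability at most $e^{-2Nt^2}$. The same bound holds for falling short by $t$ or more.
\end{lemma}

The next lemma is a weighted form of the union bound behind Occam's razor \cite{behw}.

\begin{lemma}\label{occam}
\textbf{Occam Bound.}

Let $Z_1,\dots,Z_N$ be independent with law $Q$. For each binary string $c$, let $\psi_c\ge1$ be a fixed bounded measurable function. For $t>0$, with probability at least $1-2^{-t}$, every $c$ satisfies
$$
\sum_{i\le N}\log\psi_c(Z_i)\le N\log\int\psi_c\,dQ+|c|+2\log(|c|+2)+t .
$$
\end{lemma}

\begin{proof}
The product $\prod_i\big(\psi_c(Z_i)/\int\psi_c\,dQ\big)$ has mean $1$. By Markov's inequality, the bound fails for $c$ with probability at most $2^{-t-|c|}(|c|+2)^{-2}$. There are $2^l$ strings of length $l$, and $\sum_{l\ge0}(l+2)^{-2}<1$.
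\end{proof}

\begin{lemma}\label{pairs}
\textbf{Counting Close Pairs.}

Let $v_j$ be symmetric measurable functions on $\X^2$ with values in $\{0,1,\dots,\infty\}$. Suppose that $\sup_x\E\,v_j(x,X_1)^2\le s_j2^{-j}$, where $(s_j)$ is bounded. Then almost surely, for all large $j$,
$$
\sum_{i<i'\le2^{j+1}}v_j(X_i,X_{i'})\le2s_j2^j+2^{2j/3}.
$$
\end{lemma}

\begin{proof}
Since $v_j\le v_j^2$, the sum has mean at most $2s_j2^j$. In its variance, disjoint pairs contribute nothing. The $O(4^j)$ identical pairs contribute $O(2^{-j})$ each. The $O(8^j)$ choices of two pairs with one common index contribute $O(4^{-j})$ each, by conditioning on the common input. The variance is therefore $O(2^j)$. By Chebyshev's inequality the bound fails with probability $O(2^{-j/3})$, which is summable.
\end{proof}

\end{document}
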